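# Efficient Off-Policy Policy Gradient Estimation via Instrumented Fitted Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy gradient (PG) must often be estimated from episodes logged by an unknown policy. For Bellman-complete linear features, Ni et al. (2022) introduced the double fitted estimator FPG, bounded its error in terms of a covariance $\Lambda$, and presented $\Lambda$ as the Cramér–Rao bound. We improve their theorem under the same assumptions. Our estimator corrects FPG with control variates that Bellman completeness supplies. Its finite-sample bound has a leading covariance that never exceeds $\Lambda$ and can be smaller by an arbitrary factor. This covariance converges to the true efficiency bound, which we identify. The guarantee involves no condition number and needs a factor $H$ fewer episodes, where $H$ is the horizon. We also find the minimax variance up to absolute constants, both under feature coverage and as a joint function of the $\chi^2$-divergence and the density ratio. FPG can miss the second rate by a factor $H$, while our estimator attains it in linear MDPs.

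## 1 Introduction

Before changing a policy that is expensive to test, one would like to learn from existing data which change would help. This is the problem of off-policy PG estimation. Ni, Zhang, Ji, Zhang and Wang [1] solve it by fitting the $Q$-function and its gradient with least squares. Their main theorem bounds the error from $K$ episodes in a direction $t$ by $\sqrt{2t^\top\Lambda t\log(8/\delta)/K}$ plus a term of order $1/K$. That term and the required sample size both contain a condition number, which is infinite when the target policy does not visit some feature direction.

We show that the leading term can be improved as well. Bellman completeness makes many regressions exactly linear, including regressions unrelated to the reward. Their residuals are uncorrelated with every function of the current state and action, whereas least squares uses only their orthogonality to the features. Our estimator, *Instrumented FPG* (IFPG), uses the remaining relations as control variates. It needs neither the behavior policy nor a model for density ratios.

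Theorem 6.1 is the finite-sample guarantee. Theorems 6.2–6.4 give worst-case rates with matching lower bounds. Theorems 6.5 and 6.6 show that IFPG is asymptotically efficient, and Proposition 6.7 shows that FPG is not.

## 2 Problem Definitions

**Markov decision process.** The state and action spaces are standard Borel and the horizon is $H\ge2$. The transition kernels are $p_h$, the reward functions $r_h$ take values in $[0,1]$, and the initial law $\xi$ is known. Write $x=(s,a)$. Policies $\pi_\vartheta$ are indexed by an open set $\Theta\subset\mathbb R^m$. Under $\pi_\vartheta$, the expectation is $\mathbb E^\pi$, the law of $x_h$ is $\mu_h$, the value functions are $Q_h,V_h$, and the value is $v$. These objects are functions of $\vartheta$, evaluated at a fixed target $\theta$ after any differentiation.

**Off-policy PG estimation.** We observe $K$ independent episodes of an unknown behavior policy and estimate $\nabla v$. Under the behavior policy, the expectation is $\mathbb E$ and the law of $x_h$ is $\bar\mu_h$. The sample average is $\widehat{\mathbb E}$, and $\|Y\|_K^2=\widehat{\mathbb E}\|Y\|^2$.

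**Notations.** For a function $u$ of the state, put
$$p_hu(x)=\int u(s')\,p_h(ds'|x),\qquad D_hu=u(s_{h+1})-p_hu(x_h).$$
We write $f(s,\pi_h)=\int f(s,a)\,\pi_{\vartheta,h}(da|s)$. Unmarked sums over $h$ run over $1\le h<H$. The letter $c$ denotes a large absolute constant, and $\lesssim$ hides one.

## 3 Related Work

The closest work is [1]. Kallus and Uehara [2] derive the efficiency bound for PG estimation in unrestricted MDPs. They bound it by $H^4$ times the maximal density ratio and attain it when four nuisance functions can be estimated fast enough. For on-policy estimators, orthogonality of the policy scores is known to give variance cubic in the horizon [12]. We combine that observation with the law of total variance [13].

For policy evaluation, Duan and Wang [3] analyze linear fitted iteration, Amortila et al. [5] compare notions of linear coverage, and Li and Jiang [6] develop recursive reweighting. Our forward weights come from this line of work. The stagewise martingale argument extends the tabular one of Yin and Wang [4].

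It is known that weighting Bellman residuals by inverse variances helps in policy evaluation. Min et al. [7] prove this for linear MDPs, and Theorem 6.3 borrows their way of estimating the variances. Efficiency theory for the value has been developed for linear MDPs [8] and for restricted $Q$-functions [9]. Proposition 6.7 shows that, under Bellman completeness, weighting the Bellman residuals does not suffice. Our correction adapts two econometric ideas: optimal instruments [10] and ridge regularization of infinitely many moment conditions [11].

| Quantity | Earlier bound | This paper |
|---|---|---|
| Leading covariance | $\Lambda$ [1] | $\Lambda^\eta\preceq\Lambda$, decreasing to the efficient $\Lambda^\star$ |
| Episodes required | at least $\kappa_1LH^2$ [1] | $LH$ |
| Coefficient of $1/K$ | at least $\kappa_1LH^4\sqrt m\,G\Vert t\Vert$ [1] | $\sqrt{\kappa L}\,H^{5/2}G_t$ for large $\eta$ |
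| Variance, nonnegative kernel | $C_{\mathcal F}H^4\min\{H,L\}$ [1] | $C_{\mathcal F}H^4\min\{H,\log(1+\frac{L}{C_{\mathcal F}H})\}$ |
| Variance, density ratios | $C_\infty H^4$ [2] | $C_2H^4\min\{H,\log(1+\frac{C_\infty}{C_2H})\}\le C_\infty H^3$ |

*Table 1. Constants and confidence logarithms are omitted, and the last two rows take $G=1$. The symbols are defined in Sections 4–6.*

## 4 Assumptions

Let $\mathcal F$ be the span of the coordinates of a feature map $\phi(x)\in\mathbb R^d$, with $1\in\mathcal F$. Define
$$\mathcal G_h=\operatorname{span}\{f(\cdot,\pi_{h+1}):f\in\mathcal F,\ \vartheta\in\Theta\},\qquad \Sigma_h=\mathbb E[\phi(x_h)\phi(x_h)^\top].$$
The following two assumptions are those of [1] and hold throughout.

**Assumption 4.1 (Bellman completeness).** We have $r_h\in\mathcal F$ for $h\le H$ and $p_h\mathcal G_h\subset\mathcal F$ for $h<H$.

**Assumption 4.2 (Boundedness).** Each $\Sigma_h$ is invertible, and $\|\phi(x)\|_h^2\le L$ for all $x$, where $\|y\|_h^2=y^\top\Sigma_h^{-1}y$. The policy densities are continuously differentiable in $\vartheta$, with $\|\nabla\log\pi_{\vartheta,h}\|_\infty\le G$. The score is taken to be zero where the density vanishes.

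In [1], $L$ is written $C_1d$. Note that $L\ge d$. For a direction $t$, put $G_t=\sup_{h,s,a}|\langle t,\nabla\log\pi_{\theta,h}(a|s)\rangle|\le G\|t\|_1$. A *linear MDP* is one in which $p_hu\in\mathcal F$ for every bounded $u$.

**Distribution shift.** Let $\nu_h=\mathbb E^\pi\phi(x_h)$ and $\omega_h=d\mu_h/d\bar\mu_h$. We use four coefficients:
$$C_{\mathcal F}=\max_h\|\nu_h\|_h^2,\quad \kappa=\max_h\sup_{f\in\mathcal F\setminus\{0\}}\frac{\mathbb E^\pi f(x_h)^2}{\mathbb Ef(x_h)^2},\quad C_2=\max_h\mathbb E\omega_h^2,\quad C_\infty=\max_h\|\omega_h\|_\infty .$$
Thus $C_2-1$ is the $\chi^2$-divergence and $C_{\mathcal F}-1$ is its restriction to $\mathcal F$. We always have $1\le C_{\mathcal F}\le\kappa\le L$. The coefficients $C_2$ and $C_\infty$ may be infinite.

## 5 Algorithm

### 5.1 Fitted Iteration and Forward Weights

Let $\widehat\Sigma_h=\widehat{\mathbb E}[\phi(x_h)\phi(x_h)^\top]$, with pseudo-inverses used if it is singular. Define
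$$\widehat p_hu=\phi^\top\widehat\Sigma_h^{-1}\widehat{\mathbb E}[\phi(x_h)u(s_{h+1})],\qquad \widehat D_hu=u(s_{h+1})-\widehat p_hu(x_h).$$
When $\widehat\Sigma_h$ is invertible, least squares recovers $r_h$ exactly. Fitted iteration is then
$$\widehat Q_H=r_H,\qquad \widehat Q_h=r_h+\widehat p_h\widehat V_{h+1},\qquad \widehat V_h=\widehat Q_h(\cdot,\pi_h),\qquad \widehat v=\textstyle\int\widehat V_1\,d\xi .$$
Differentiating this recursion gives the second regression of [1]. Hence $\nabla\widehat v$ is the FPG estimator with no ridge penalty.

The population weights are $w_h=\phi^\top\Sigma_h^{-1}\nu_h$. Their estimates are computed forward:
$$\widehat\nu_1=\nu_1,\qquad \widehat w_h=\phi^\top\widehat\Sigma_h^{-1}\widehat\nu_h,\qquad \widehat\nu_{h+1}=\widehat{\mathbb E}[\widehat w_h(x_h)\phi(s_{h+1},\pi_{h+1})].$$
Put $\psi_h=\nabla(w_h(x_h)D_hV_{h+1})$ and $\widehat\psi_h=\nabla(\widehat w_h(x_h)\widehat D_h\widehat V_{h+1})$. The covariance in [1] is $\Lambda=\sum_h\mathbb E\psi_h\psi_h^\top$.

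### 5.2 Instrumented FPG

A *dictionary* consists of maps $z_h(x)$ and $u_h(s)$ into the unit ball of $\ell_2$ such that every coordinate of $p_hu_h$ lies in $\mathcal F$. Let
$$z_h^\perp=z_h-\mathbb E[z_h(x_h)\phi(x_h)^\top]\Sigma_h^{-1}\phi,\qquad \zeta_h=z_h^\perp(x_h)\otimes D_hu_h .$$
Define $\widehat z_h^\perp$ and $\widehat\zeta_h$ in the same way from $\widehat{\mathbb E}$, $\widehat\Sigma_h$ and $\widehat D_h$.

> **Algorithm 1 (IFPG).** The input is the data, a dictionary and $\eta\in(0,\infty]$.
> 1. Compute $\nabla\widehat v$, $\widehat\psi_h$ and $\widehat\zeta_h$.
> 2. Set $\widehat\beta_h=(\widehat{\mathbb E}[\widehat\zeta_h\widehat\zeta_h^\top]+\eta I)^{-1}\widehat{\mathbb E}[\widehat\zeta_h\widehat\psi_h^\top]$.
> 3. Return $\widehat\nabla_\eta=\nabla\widehat v-\sum_h\widehat\beta_h^\top\widehat{\mathbb E}\widehat\zeta_h$.

The choice $\eta=\infty$ returns FPG. Step 2 is a kernel ridge regression, so it needs only inner products and one $K\times K$ system per stage.

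The following *canonical dictionary* is always valid and does not depend on the transitions. Take $z_h=(2^{-i}1_{O_i})_{i\ge1}$, where the $O_i$ form a countable algebra generating the Borel sets. Take $u_h=(2^{-i}f_i/(1+\sup|f_i|))_{i\ge1}$, where the $f_i$ list the coordinates of $\phi(\cdot,\pi_{h+1})$ at rational $\vartheta\in\Theta$.

## 6 Main Results

Let $\mathcal N_h$ be the closed span in $L_2$ of the variables $y(x_h)D_hu$, where $u\in\mathcal G_h$ and $y\perp\mathcal F$ in $L_2(\bar\mu_h)$. Define two covariance matrices by
$$t^\top\Lambda^\eta t=\sum_h\min_\beta\Big\{\mathbb E\big(t^\top\psi_h-\langle\beta,\zeta_h\rangle\big)^2+\eta\|\beta\|^2\Big\},\qquad t^\top\Lambda^\star t=\sum_h\operatorname{dist}^2(t^\top\psi_h,\mathcal N_h).$$
Both are at most $\Lambda=\Lambda^\infty$.

### 6.1 Finite-Sample Error Bound

Put $\iota=\log(4dH/\delta)$ and $B_t^2=\sum_h(HG_t^2\|\nu_h\|_h^2+\|\partial_t\nu_h\|_h^2)$. Lemma A.2 shows that $B_t^2\le2\kappa H^2G_t^2$.

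**Theorem 6.1 (Finite-sample guarantee).** Fix a dictionary, $t\in\mathbb R^m$ and $\delta\in(0,1)$. If $K\ge cLH\iota$ and $\eta\ge L\iota/K$, then with probability at least $1-\delta$,
$$|\langle t,\widehat\nabla_\eta-\nabla v\rangle|\le\sqrt{\frac{2\,t^\top\Lambda^\eta t\,\log(4/\delta)}K}+c\Big(1+d\sqrt{\frac H\eta}+\frac{\sqrt L}\eta\Big)\frac{\sqrt{LH^3}\,B_t\,\iota}K .$$

Theorem 6.2 of [1] has $\Lambda$ in the leading term. It requires at least order $\kappa_1LH^2\iota$ episodes, and its remainder is at least of order $\kappa_1LH^4\sqrt m\,G\|t\|\iota/K$. Here $\kappa_1\in[\kappa,\infty]$ is their condition number.

For $\eta\ge d^2H+\sqrt L$, our remainder is $O(\sqrt{\kappa L}\,H^{5/2}G_t\iota/K)$, which is smaller by at least order $\kappa_1H^{3/2}$. This range includes FPG itself. For $\eta=K^{-1/4}$, the remainder is $O(K^{-3/4})$, and the canonical dictionary brings the leading covariance down to $\Lambda^\star$ in the limit.

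### 6.2 Worst-Case Rates and Distribution Shift

Define
$$\Psi(C,W)=CH^4\min\Big\{H,\ \log\Big(1+\frac W{CH}\Big)\Big\}.$$
This is of order $WH^3$ when $W\le CH$. It then grows logarithmically in $W$ until it reaches $CH^5$.

**Theorem 6.2 (Reward-free bounds).**

(a) We always have $t^\top\Lambda t\le\kappa H^4G_t^2$.

(b) If $\phi(x)^\top\Sigma_h^{-1}\phi(x')\ge0$ for all $h,x,x'$, then $t^\top\Lambda t\le cG_t^2\,\Psi(C_{\mathcal F},\min\{L,C_\infty\})$.

(c) If $C_2<\infty$, then $t^\top\Lambda^\star t\le cG_t^2\,\Psi(C_2,C_\infty)$.

The condition in (b) holds for tabular features. Under it, Theorem 6.3 of [1] has variance $G^2C_{\mathcal F}H^4\min\{H,L\}$ in each coordinate, so (b) replaces $L$ by $\log(1+L/(C_{\mathcal F}H))$. The proof of (c) also shows that $\Lambda^\star$ is at most the efficiency bound of [2].

In linear MDPs, the rate in (c) is reached after polynomially many episodes.

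**Theorem 6.3 (Linear MDPs).** Suppose that the MDP is linear, $C_2<\infty$ and $K\ge cL^4H^6\iota^2$. Given $t$ and $L$, one can build a dictionary from half of the data such that IFPG on the other half, with $\eta=1/(LH^2)$, satisfies
$$|\langle t,\widehat\nabla_\eta-\nabla v\rangle|\le cG_t\sqrt{\Psi(C_2,C_\infty)\log(4/\delta)/K}$$
with probability at least $1-\delta$.

**Theorem 6.4 (Minimax lower bounds).** Let $H\ge4$, $m=1$ and $G>0$.

(a) For $\kappa_0\ge30$ and $K\ge\kappa_0H$, there are two linear MDPs with $\kappa\le\kappa_0$ such that every estimator has squared error at least $\kappa_0H^4G^2/(cK)$ with probability at least $1/3$ on one of them.

(b) For $W\ge C\ge4$ and $K\ge W^2$, there are two tabular MDPs with $C_2\le C$ and $C_\infty\le W$ for which the same holds with $G^2\Psi(C,W)/(cK)$.

(c) There is a linear MDP with $C_\infty\le11$ and $\Lambda\ge G^2H^4/c$.

In (a) and (b), the two MDPs differ only in their transitions, and $L$ is bounded independently of $K$.

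For large $K$, the minimax squared errors are therefore of order $\kappa H^4G^2/K$ and $G^2\Psi(C_2,C_\infty)/K$. On the instance in (c), IFPG has squared error of order at most $G^2H^3/K$, a factor $H$ below FPG.

### 6.3 Asymptotic Normality and the Efficiency Bound

**Theorem 6.5 (Asymptotic normality).** For the canonical dictionary, $\Lambda^\eta\downarrow\Lambda^\star$ as $\eta\downarrow0$. If $\eta\to0$ and $\eta\sqrt K\to\infty$, then
$$\sqrt K(\widehat\nabla_\eta-\nabla v)\xrightarrow{d}N(0,\Lambda^\star).$$

A lower bound needs room to perturb the transitions. Call an MDP *interior* if, for each $h<H$, there is a probability measure $q_h$ with two properties:

- The densities $p_h(s'|x)$ with respect to $q_h$ are uniformly bounded above and away from zero.
- Bounded functions are dense in the orthogonal complement of $\mathcal G_h$ in $L_2(q_h)$.

The second property holds whenever $\mathcal G_h$ is finite-dimensional or dense. Every finite MDP with positive transition probabilities is interior.

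**Theorem 6.6 (Cramér–Rao lower bound).** Let the MDP be interior. Consider the paths $p^\epsilon_h=p_h+\epsilon\Delta_h$, with $\Delta_h$ bounded, that satisfy Assumption 4.1 for small $|\epsilon|$. An estimator of $\partial_tv$ that is unbiased along all these paths has variance at least $t^\top\Lambda^\star t/K$ at $p$. Every sequence of estimators $T_K$ satisfies
$$\sup_{\Delta}\ \sup_{a>0}\ \liminf_{K\to\infty}\ \sup_{|\epsilon|\le a/\sqrt K}K\,\mathbb E_\epsilon(T_K-\partial_tv^\epsilon)^2\ \ge\ t^\top\Lambda^\star t .$$

**Proposition 6.7 (Unbounded gain).** For each $b\in(0,1)$ there is an interior, on-policy instance with $H=2$, $d=L=4$ and $m=1$ such that
$$\Lambda=\tfrac14,\qquad \Lambda^\star\le\tfrac14(1-b^2).$$
Its Bellman residual has constant conditional variance. Moreover, some estimator has variance $(1-b^2)/(4K)$ on this instance and is unbiased under every Bellman-complete transition kernel, with the rest of the instance fixed.

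Thus the lower bound $t^\top\Lambda t/K$ in Theorem 6.6 of [1] fails for the model used in its proof. That proof finds an influence function but does not project it onto the scores allowed by Bellman completeness. The projection is what turns $\Lambda$ into $\Lambda^\star$. For tabular features, $\mathcal N_h=\{0\}$ and the two agree.

## 7 Conclusion

IFPG improves the leading covariance of double fitted iteration, and our analysis reduces its sample requirement and remainder. The limiting covariance is optimal at interior MDPs, and the rates $\kappa H^4$ and $\Psi(C_2,C_\infty)$ are minimax optimal.

Several questions remain open. The speed at which $\Lambda^\eta$ approaches $\Lambda^\star$ depends on the instance. The sample requirement in Theorem 6.3 is not optimized. The minimax constructions let $d$ grow with $H$, and we do not treat discounted MDPs.

## A Technical Lemmas

A dot denotes $\partial_t$. If $G_t=0$, all directional derivatives vanish. Otherwise, by homogeneity, we **normalize $HG_t^2=1$** here and in B.1–B.3. Write
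$$\mathbf V_h=(V_h,\dot V_h),\quad \mathbf Q_h=(Q_h,\dot Q_h),\quad \mathbf w_h=(\dot w_h,w_h),\quad N_h=(\dot\nu_h,\nu_h)\in\mathbb R^{d\times2},$$
and use hats for their estimates. Put $\|N_h\|_h^2=\|\dot\nu_h\|_h^2+\|\nu_h\|_h^2=\mathbb E|\mathbf w_h|^2$, so that $B^2:=B_t^2=\sum_h\|N_h\|_h^2$.

From now on $\psi_h$, $\widehat\psi_h$ and $\widehat\beta_h$ denote components in direction $t$. In particular, $\psi_h=\langle\mathbf w_h,D_h\mathbf V_{h+1}\rangle$. Finally, let
$$g_h=\partial_t\log\pi_{\theta,h}(a_h|s_h),\qquad S_h=\sum_{j\le h}g_j,\qquad \rho=\sqrt{L\iota/K}.$$

**Lemma A.1 (Concentration).** Let $Y_1,\dots,Y_n$ be martingale differences in a separable Hilbert space. Each statement below holds with probability at least $1-\delta$.

(a) Suppose $\|Y_i\|\le c_i$ with $c_i$ predictable, and fix $b>0$. Then $\sum c_i^2\le b^2$ implies $\|\sum Y_i\|\le b\sqrt{2\log(2/\delta)}$.

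(b) If the $Y_i$ are i.i.d., $\|Y_i\|\le b$ and $\mathbb E\|Y_i\|^2\le\sigma^2$, then $\|\frac1n\sum Y_i\|\le\sigma\sqrt{2\log(2/\delta)/n}+b\log(2/\delta)/n$.

(c) $\|\Sigma_h^{-1/2}\widehat\Sigma_h\Sigma_h^{-1/2}-I\|\le\sqrt{2L\log(2d/\delta)/K}+L\log(2d/\delta)/K$.

*Proof.* Parts (b) and (c) are the Bernstein inequalities of [14] and [15]. Part (a) is Pinelis's Hoeffding inequality with predictable bounds, and we give the argument.

Let $M=\sum_{j<i}Y_j$. The variable $\|M\|^2+c_i^2+2\langle M,Y_i\rangle$ dominates $\|M+Y_i\|^2$. It lies between $(\|M\|-c_i)^2$ and $(\|M\|+c_i)^2$, and its conditional mean is the midpoint. The map $y\mapsto\cosh(\lambda\sqrt y)$ is convex and increasing, so the conditional mean of $\cosh(\lambda\|M+Y_i\|)$ is at most $\cosh(\lambda\|M\|)\cosh(\lambda c_i)$. Hence $\cosh(\lambda\|\sum_{j\le i}Y_j\|)\exp(-\lambda^2\sum_{j\le i}c_j^2/2)$ is a supermartingale. Apply Markov's inequality with $\lambda=\sqrt{2\log(2/\delta)}/b$. ∎

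The proof of Theorem 6.1 uses this lemma $O(dH^2)$ times. Except in the bound on $E_1$ in B.1, we use confidence level $\delta/(cdH^2)$, which makes each logarithm $O(\iota)$. All these applications succeed on an event $\mathcal E$ of probability at least $1-\delta/2$. On $\mathcal E$, for $K\ge cLH\iota$,
$$\|\Sigma_h^{-1/2}\widehat\Sigma_h\Sigma_h^{-1/2}-I\|\lesssim\rho,\qquad \tfrac12\Sigma_h\preceq\widehat\Sigma_h\preceq\tfrac32\Sigma_h. \tag{1}$$

To apply (a), reveal the data stage by stage, and within a stage episode by episode. The functions $\widehat{\mathbf w}_h$ and $\widehat z_h^\perp$ depend only on the first $h$ stages. For deterministic $u$, the residual $D_hu$ has conditional mean zero when stage $h+1$ of an episode is revealed. Let $Y_h$ be bilinear in such a function of $x_h$ and such a residual. Suppose $\|Y_h\|\le y_h(x_h)$, where $y_h$ also depends only on the first $h$ stages. Then, for deterministic $b$,
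$$\sum_h\|y_h\|_K^2\le b^2\quad\Longrightarrow\quad\Big\|\sum_h\widehat{\mathbb E}Y_h\Big\|\lesssim b\sqrt{\iota/K}. \tag{2}$$

If $u$ is deterministic and $p_hu$ has coordinates in $\mathcal F$, then $\widehat p_hu-p_hu=\phi^\top\widehat\Sigma_h^{-1}\widehat{\mathbb E}[\phi D_hu]$. So (1) and (2) give
$$\sup\|\widehat p_hu-p_hu\|\lesssim\sqrt L\,\rho\,\sup\|u\|. \tag{3}$$

**Lemma A.2 (Scores).** For a bounded Hilbert-valued function $F$ of $(x_h,\dots,x_H)$, we have $\|\partial_t\mathbb E^\pi[F|s_h]\|\le\sup\|F\|$, and likewise given $x_h$. Moreover,
$$|\dot V_h|\le H/2,\qquad |D_h\mathbf V_{h+1}|\le\sqrt2H,\qquad \mathbb E[|D_h\mathbf V_{h+1}|^2\mid x_h]\le H^2/2,\qquad B^2\le2\kappa H.$$

*Proof.* The derivative is the conditional mean of $F$ times a sum of scores. Under $\pi_\theta$ the scores are martingale differences, so this sum has second moment at most $HG_t^2=1$. Cauchy–Schwarz gives the first claim. Applying it to the return minus $H/2$ gives $|\dot V_h|\le H/2$. Each coordinate of $\mathbf V_h$ therefore lies in an interval of length $H$, which gives the next two bounds.

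For $f\in\mathcal F$, both $(\mathbb E^\pi f(x_h))^2$ and $(\mathbb E^\pi[f(x_h)S_h])^2$ are at most $\kappa\,\mathbb Ef(x_h)^2$. Hence $\|N_h\|_h^2\le2\kappa$. ∎

**Lemma A.3 (Exact error).** Let $U_{j,h}(s)=\mathbb E^\pi[\phi(x_h)|s_j=s]$. If all $\widehat\Sigma_j$ are invertible, then for every $\vartheta$,
$$\widehat v-v=\sum_{j<H}\widehat{\mathbb E}[\widehat w_jD_jV_{j+1}],\qquad \widehat\nu_h-\nu_h=\sum_{j<h}\widehat{\mathbb E}[\widehat w_jD_jU_{j+1,h}].$$

*Proof.* For $f=\phi^\top\alpha$, write $\widehat\nu_j[f]=\widehat\nu_j^\top\alpha=\widehat{\mathbb E}[\widehat w_jf(x_j)]$. With $u=f(\cdot,\pi_{j+1})$, the definitions give $\widehat\nu_{j+1}[f]=\widehat{\mathbb E}[\widehat w_ju(s_{j+1})]=\widehat\nu_j[\widehat p_ju]$. It follows that $\widehat v=\sum_{j\le H}\widehat\nu_j[r_j]$ and that
$$\widehat\nu_{j+1}[f]-\widehat\nu_j[p_ju]=\widehat{\mathbb E}[\widehat w_jD_ju].$$
Sum this identity over $j$ with $f=Q_{j+1}$, and then with the coordinates of $f=\mathbb E^\pi[\phi(x_h)|x_{j+1}=\cdot\,]$. These functions lie in $\mathcal F$ by Assumption 4.1, and both sums telescope. ∎

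**Lemma A.4 (Weights and values).** On $\mathcal E$, for $K\ge cLH\iota$,
$$\sum_h\|\widehat{\mathbf w}_h\|_K^2\le8B^2,\qquad \sum_h\|\widehat{\mathbf w}_h-\mathbf w_h\|_K^2\lesssim H\rho^2B^2,$$
$$\sup|\widehat{\mathbf Q}_h-\mathbf Q_h|+\sup|\widehat{\mathbf V}_h-\mathbf V_h|\lesssim dH^{3/2}\rho\quad\text{for every }h.$$

*Proof.* Lemma A.2 gives $\|U_{j,h}\|_h,\|\dot U_{j,h}\|_h\le\sqrt L$. Lemma A.3 and its derivative therefore express $\widehat N_h-N_h$ as a sum of the form (2), in the norm $\|\cdot\|_h$, with $y_j=\sqrt{12L}\,|\widehat{\mathbf w}_j|$. Hence, for an absolute constant $c_0$ and each $h$,
$$\sum_{j<h}\|\widehat{\mathbf w}_j\|_K^2\le8B^2\quad\Longrightarrow\quad\|\widehat N_h-N_h\|_h^2\le c_0\rho^2B^2 .$$
Take $c\ge c_0$, so that $c_0H\rho^2\le1$. If the conclusion holds through stage $h$, then (1) gives
$$\sum_{j\le h}\|\widehat{\mathbf w}_j\|_K^2\le2\sum_{j\le h}\|\widehat N_j\|_j^2\le4B^2+4c_0H\rho^2B^2\le8B^2.$$
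By induction, the hypothesis and the conclusion hold at every stage. The second claim follows from (1) and
$$\widehat{\mathbf w}_h-\mathbf w_h=(\widehat N_h-N_h)^\top\widehat\Sigma_h^{-1}\phi+N_h^\top(\widehat\Sigma_h^{-1}-\Sigma_h^{-1})\phi .$$

For the last claim, fix $(h,x)$ and start the forward recursion at stage $h$ from $\phi(x)$. The population means become $\mathbb E^\pi[\phi(x_j)|x_h=x]$. By Lemma A.2, the induction above applies with $2LH$ in place of $B^2$. Lemma A.3 now represents $\widehat Q_h(x)-Q_h(x)$, so (2) gives
$$|\widehat{\mathbf Q}_h(x)-\mathbf Q_h(x)|\lesssim H\sqrt{LH\iota/K}=H^{3/2}\rho .$$

Apply this at $d$ points whose feature vectors have at least half the largest possible absolute determinant, that is, at an approximate barycentric spanner [16]. By Cramer's rule, each $\phi(x)$ is a combination of these vectors with coefficients in $[-2,2]$. This gives the uniform bound for $\mathbf Q_h$. The bound for $\mathbf V_h$ follows from $\dot V_h=(\dot Q_h+g_hQ_h)(\cdot,\pi_h)$, its empirical counterpart, and $|g_h|\le1$. ∎

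**Lemma A.5 (Weighted total variance).** In any MDP with rewards in $[0,1]$ and $HG_t^2=1$, put $\varsigma_h^2(x)=H+\mathbb E[|D_h\mathbf V_{h+1}|^2\mid x_h=x]$. Then $\varsigma_h^2\le2H^2$. If $0\le y_h\le W\le\infty$ and $\mathbb E^\pi y_h(x_h)\le C$ for all $h$, then
$$\sum_h\mathbb E^\pi\big[y_h(x_h)(1+S_h^2)\varsigma_h^2(x_h)\big]\lesssim\Psi(C,W)/H .$$

*Proof.* Let $A_j=Q_j(x_j)-V_j(s_j)$. The Bellman equations and their derivatives give
$$\sum_{j\ge h}r_j-Q_h(x_h)=\sum_{h\le j<H}D_jV_{j+1}+\sum_{j>h}A_j,$$
$$\sum_{j>h}g_jA_j-\dot Q_h(x_h)=\sum_{h\le j<H}D_j\dot V_{j+1}+\sum_{j>h}\big(\dot Q_j(x_j)+g_jA_j-\dot V_j(s_j)\big).$$
Under $\pi_\theta$, and given $x_1,\dots,x_h$, each right side is a sum of martingale differences. The first left side has variance at most $H^2/4$, which also bounds the mean of $\sum_{j>h}A_j^2$. Since $(\sum g_jA_j)^2\le\sum A_j^2$, the second left side has variance at most $H^2/4$ too. Therefore
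$$\mathbb E^\pi\Big[\sum_{h\le j<H}\varsigma_j^2\ \Big|\ x_1,\dots,x_h\Big]\le2H^2. \tag{4}$$
In particular, $\varsigma_h^2\le2H^2$ and $\sum_h\mathbb E^\pi[y_h\varsigma_h^2]\le2H^2\min\{W,CH\}$.

For $\tau\ge0$, put $Z_h=(\max_{j\le h}S_j^2-\tau)_+$ and $Z_0=0$. This process is adapted and nondecreasing. Summation by parts, as in the Carleson embedding theorem, and (4) give
$$\sum_h\mathbb E^\pi[Z_h\varsigma_h^2]=\sum_{j<H}\mathbb E^\pi\Big[(Z_j-Z_{j-1})\sum_{j\le h<H}\varsigma_h^2\Big]\le2H^2\,\mathbb E^\pi Z_H\le8H^2e^{-\tau/2}.$$
The last step integrates the maximal Azuma inequality $\Pr(\max_jS_j^2\ge y)\le2e^{-y/2}$. Since $S_h^2\le\tau+Z_h$, the sum in the lemma is at most
$$2H^2(1+\tau)\min\{W,CH\}+8H^2We^{-\tau/2}.$$
The second term can be dropped when $\tau=H$, because $S_h^2\le H$. Take $\tau=0$ if $W\le CH$, and $\tau=\min\{H,2\log(W/(CH))\}$ otherwise. ∎

## B Proofs of Main Theorems

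### B.1 Proof of Theorem 6.1

Let $\beta_h$ be the minimizer in the definition of $\Lambda^\eta$. Put $e_h=\psi_h-\langle\beta_h,\zeta_h\rangle$ and $b_h=H\|N_h\|_h$, so that $\sum_hb_h\le H^{3/2}B$. Let
$$\mathsf R=H^{3/2}B\rho\sqrt{\iota/K}=\sqrt{LH^3}\,B\iota/K .$$

Projection reduces second moments, so $\mathbb E\|z_h^\perp\|^2\le1$ and $\|\widehat z_h^\perp\|_K\le1$. Cauchy–Schwarz gives $\|z_h^\perp\|\le2\sqrt L$, and hence $\|\zeta_h\|\le4\sqrt L$. Lemma A.2 gives $\mathbb E\psi_h^2\le b_h^2$ and $|\psi_h|\le\sqrt{2L}\,b_h$. The first-order condition and comparison with $\beta=0$ then yield
$$\mathbb E[\zeta_he_h]=\eta\beta_h,\qquad \mathbb Ee_h^2+\eta\|\beta_h\|^2\le b_h^2,\qquad |e_h|\lesssim\sqrt L\,b_h(1+\eta^{-1/2}). \tag{5}$$

By Lemma A.3, the error on $\mathcal E$ equals $E_1+E_2-E_3-E_4$, where
$$E_1=\widehat{\mathbb E}\sum_he_h,\qquad E_2=\sum_h\widehat{\mathbb E}\langle\widehat{\mathbf w}_h-\mathbf w_h,D_h\mathbf V_{h+1}\rangle,$$
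$$E_3=\sum_h\langle\beta_h,\widehat{\mathbb E}[\widehat\zeta_h-\zeta_h]\rangle,\qquad E_4=\sum_h\langle\widehat\beta_h-\beta_h,\widehat{\mathbb E}\widehat\zeta_h\rangle .$$
If $\eta=\infty$, then $e_h=\psi_h$ and $E_3=E_4=0$.

**The term $E_1$.** Within an episode the $e_h$ are martingale differences, so their sum has variance $\sum_h\mathbb Ee_h^2\le t^\top\Lambda^\eta t$. Lemma A.1(b) at level $\delta/2$ and (5) give
$$|E_1|\le\sqrt{2t^\top\Lambda^\eta t\log(4/\delta)/K}+c(1+\eta^{-1/2})\mathsf R .$$

**The term $E_2$.** By (2) and Lemma A.4, $|E_2|\lesssim\mathsf R$.

**The term $E_3$.** We have $\widehat z_h^\perp-z_h^\perp=-\widehat{\mathbb E}[z_h^\perp\phi^\top]\widehat\Sigma_h^{-1}\phi$. The variable $z_h^\perp\otimes\Sigma_h^{-1/2}\phi$ is centered, has norm at most $2L$, and has second moment at most $L$. Lemma A.1(b) and (1) give
$$\|\widehat z_h^\perp-z_h^\perp\|_K\lesssim\rho. \tag{6}$$
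In the sample, $\widehat z_h^\perp$ is orthogonal to $\mathcal F$, and hence to $\widehat p_hu_h-p_hu_h$. Thus $\widehat{\mathbb E}\widehat\zeta_h=\widehat{\mathbb E}[\widehat z_h^\perp\otimes D_hu_h]$ exactly. Applying (2) twice gives
$$\|\widehat{\mathbb E}\widehat\zeta_h\|\lesssim\sqrt{\iota/K},\qquad \|\widehat{\mathbb E}[\widehat\zeta_h-\zeta_h]\|\lesssim\rho\sqrt{\iota/K}. \tag{7}$$
Since $\|\beta_h\|\le b_h/\sqrt\eta$, we obtain $|E_3|\lesssim\eta^{-1/2}\mathsf R$.

**The term $E_4$.** Drop the index $h$ and put $\widehat\Omega=\widehat{\mathbb E}[\widehat\zeta\widehat\zeta^\top]$. By (5),
$$(\widehat\Omega+\eta I)(\widehat\beta-\beta)=\widehat{\mathbb E}\big[\widehat\zeta\,(\widehat\psi-\psi-\langle\beta,\widehat\zeta-\zeta\rangle)\big]+\widehat{\mathbb E}[(\widehat\zeta-\zeta)e]+(\widehat{\mathbb E}-\mathbb E)[\zeta e].$$
We use three estimates.

- Comparing the ridge objective with its value at zero gives $\|(\widehat\Omega+\eta I)^{-1}\widehat{\mathbb E}[\widehat\zeta y]\|\le\eta^{-1/2}\|y\|_K$ for every $y$.
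- Since $\widehat\zeta-\zeta=(\widehat z^\perp-z^\perp)\otimes Du-\widehat z^\perp\otimes(\widehat pu-pu)$, (3) and (6) give $\|\widehat\zeta-\zeta\|_K\lesssim\sqrt L\rho$.
- Lemma A.1(b), (5) and $\rho^2\le\min\{1,\eta\}$ give $\|e\|_K^2\lesssim b^2+b^2\rho^2(1+1/\eta)\lesssim b^2$. They also give $\|(\widehat{\mathbb E}-\mathbb E)[\zeta e]\|\lesssim b\rho+b\rho^2(1+\eta^{-1/2})\lesssim b\rho$.

Together they imply
$$\|\widehat\beta_h-\beta_h\|\lesssim\eta^{-1/2}\|\widehat\psi_h-\psi_h\|_K+\eta^{-1}\sqrt L\,\rho\,b_h .$$
Finally,
$$\widehat\psi_h-\psi_h=\langle\widehat{\mathbf w}_h-\mathbf w_h,D_h\mathbf V_{h+1}\rangle+\big\langle\widehat{\mathbf w}_h,(\widehat{\mathbf V}_{h+1}-\mathbf V_{h+1})(s_{h+1})-(\widehat{\mathbf Q}_h-\mathbf Q_h)(x_h)\big\rangle .$$
Lemma A.4 gives $\sum_h\|\widehat\psi_h-\psi_h\|_K^2\lesssim d^2H^3\rho^2B^2$. With (7) and Cauchy–Schwarz over $h$, this yields $|E_4|\lesssim(d\sqrt{H/\eta}+\sqrt L/\eta)\mathsf R$. Adding the four bounds proves the theorem. ∎

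### B.2 Proof of Theorem 6.2

(a) Lemma A.2 gives $\sum_h\mathbb E\psi_h^2\le H^2B^2/2\le\kappa H^3=\kappa H^4G_t^2$.

(b) Put $k_h(x,\tilde x)=\phi(x)^\top\Sigma_h^{-1}\phi(\tilde x)\ge0$. Then $\int k_h(x,\cdot)f\,d\bar\mu_h=f(x)$ for $f\in\mathcal F$. Taking $f=1$ shows that $k_h(x,\cdot)\bar\mu_h$ is a probability measure.

Consider an auxiliary MDP with actions $(a,\tilde x)$. In state $s$, its policy draws $a$ from $\pi_{\vartheta,h}$ and then $\tilde x$ from $k_h((s,a),\cdot)\bar\mu_h$. The reward is $r_h(\tilde x)$, and the next state has law $p_h(\cdot|\tilde x)$. Denote its expectation by $\widetilde{\mathbb E}$.

The scores are unchanged. Backward induction shows that the state values are still $V_h$ for every $\vartheta$. Forward induction shows that $\widetilde{\mathbb E}\phi(s_h,a_h)=\nu_h$, so $\tilde x_h$ has density $w_h$ with respect to $\bar\mu_h$. Differentiating this density gives $\dot w_h=w_h\widetilde{\mathbb E}[S_h|\tilde x_h]$ almost everywhere. By Jensen's inequality,
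$$\mathbb E\psi_h^2\le\mathbb E[|\mathbf w_h|^2\varsigma_h^2]\le\widetilde{\mathbb E}[w_h(\tilde x_h)(1+S_h^2)\varsigma_h^2(\tilde x_h)].$$
Here $\widetilde{\mathbb E}w_h(\tilde x_h)=\|\nu_h\|_h^2\le C_{\mathcal F}$, and $w_h(x)=\int k_h(x,\cdot)\,d\mu_h$ lies in $[0,\min\{L,C_\infty\}]$. Apply Lemma A.5 to the auxiliary MDP.

(c) Put $\boldsymbol\omega_h=(\omega_h\mathbb E^\pi[S_h|x_h],\ \omega_h)$. Then $\mathbb E[\phi\boldsymbol\omega_h^\top]=N_h$, so both coordinates of $\boldsymbol\omega_h-\mathbf w_h$ are orthogonal to $\mathcal F$. The function $V_{h+1}$ lies in $\mathcal G_h$, and $\dot V_{h+1}$ is a bounded pointwise limit of difference quotients in $\mathcal G_h$. Hence $\langle\boldsymbol\omega_h-\mathbf w_h,D_h\mathbf V_{h+1}\rangle\in\mathcal N_h$, and
$$t^\top\Lambda^\star t\le\sum_h\mathbb E\langle\boldsymbol\omega_h,D_h\mathbf V_{h+1}\rangle^2 .$$
The right side is the transition part of the efficiency bound in [2]. By Jensen's inequality and Lemma A.5, it is at most
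$$\sum_h\mathbb E[|\boldsymbol\omega_h|^2\varsigma_h^2]\le\sum_h\mathbb E^\pi[\omega_h(1+S_h^2)\varsigma_h^2]\lesssim J,\qquad J:=\Psi(C_2,C_\infty)/H. \tag{8}$$
∎

### B.3 Proof of Theorem 6.3

Use tildes for estimates from the first half of the data, and put
$$\tilde\varsigma_h^2=H+\big(\tilde p_h|\widetilde{\mathbf V}_{h+1}|^2-|\tilde p_h\widetilde{\mathbf V}_{h+1}|^2\big)_+ .$$
With probability $1-\delta/2$, this half satisfies (1), Lemma A.4, and (3) for $u=\mathbf V_{h+1}$ and $u=|\mathbf V_{h+1}|^2$. On this event, Cauchy–Schwarz gives $\sup\|\tilde p_hu\|\le\sqrt{2L}\sup\|u\|$ for all $u$.

The condition on $K$ makes $\sqrt L\,dH^{3/2}\rho$ smaller than any prescribed absolute constant. So $\sup|\widetilde{\mathbf V}_{h+1}-\mathbf V_{h+1}|\le1/2$, and $\sup|\tilde\varsigma_h^2-\varsigma_h^2|$, which is $O(H\cdot\sqrt L\,dH^{3/2}\rho)$, is at most $H/2$. In particular,
$$\max\{H,\varsigma_h^2/2\}\le\tilde\varsigma_h^2\le\tfrac32\varsigma_h^2\le3H^2 .$$

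Condition on the first half and take
$$z_h=\frac{H\,\widetilde\Sigma_h^{-1/2}\phi}{\sqrt{2L}\,\tilde\varsigma_h^2},\qquad u_h=\frac{\widetilde{\mathbf V}_{h+1}}{2H}.$$
Both have norm at most one, and they form a dictionary because the MDP is linear. Let
$$M_h=\mathbb E[\phi\phi^\top/\tilde\varsigma_h^2]\succeq\frac{\Sigma_h}{3H^2},\qquad \mathbf y_h=\frac{N_h^\top M_h^{-1}\phi}{\tilde\varsigma_h^2},\qquad J_h=\mathbb E[\tilde\varsigma_h^2|\mathbf y_h|^2]=\operatorname{tr}(N_h^\top M_h^{-1}N_h).$$

Since $\mathbb E[\phi\mathbf y_h^\top]=N_h$, we have $\mathbb E[\tilde\varsigma_h^2\langle\mathbf y_h,\boldsymbol\omega_h-\mathbf y_h\rangle]=0$. Thus $J_h\le\mathbb E[\tilde\varsigma_h^2|\boldsymbol\omega_h|^2]$, and (8) gives $\sum_hJ_h\lesssim J$. Also, $\mathbf w_h$ is the projection of $\mathbf y_h$ onto $\mathcal F$, so
$$\|N_h\|_h^2+\mathbb E|\mathbf y_h-\mathbf w_h|^2=\mathbb E|\mathbf y_h|^2\le J_h/H .$$
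In particular, $B^2\lesssim J/H$.

Choose $\beta=-2\sqrt{2L}\,\widetilde\Sigma_h^{1/2}M_h^{-1}N_h$. Then $\|\beta\|^2\lesssim LH^2J_h=J_h/\eta$, and
$$\psi_h-\langle\beta,\zeta_h\rangle=\langle\mathbf y_h,D_h\mathbf V_{h+1}\rangle+\langle\mathbf y_h-\mathbf w_h,D_h(\widetilde{\mathbf V}_{h+1}-\mathbf V_{h+1})\rangle$$
has second moment $O(J_h)$. Therefore $t^\top\Lambda^\eta t\lesssim J$.

Apply Theorem 6.1 to the second half at level $\delta/2$. Its remainder is $O(L^2H^3\sqrt J\,\iota/K)=O(\sqrt{J/K})$. Since $J=G_t^2\Psi(C_2,C_\infty)$, the theorem follows. ∎

### B.4 Proof of Theorem 6.4

We describe MDPs with a separate finite state set at each stage, keeping only the states that the behavior policy reaches. Splitting states into equally likely copies makes these sets equal in size. This changes neither the coverage coefficients nor the estimation problem, and it gives a common state space and feature map.

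Put $n=\lfloor(H-1)/3\rfloor\ge H/6$, $\Theta=(-1/G,1/G)$ and $\theta=0$. Unless stated otherwise, both policies choose uniformly from $\{-1,1\}$.

If two data laws have Kullback–Leibler divergence at most $1/8$, their total variation distance is at most $1/4$. Every estimator then errs by at least half the gap between the two gradients, with probability at least $3/8$, under one of the laws.

**A common prefix.** In stages $1,\dots,n$, let $\pi_\vartheta(a)=(1+aG\vartheta/2)/2$ for $a=\pm1$. Its score is at most $G$ in absolute value. Each transition appends to the state a random sign with mean $a/2$. The policy does not depend on $\vartheta$ afterwards.

Fix $1\le\ell\le n$, and let $b\ge n/(3\ell)$ be the largest odd integer at most $n/\ell$. An episode is *marked* if each of the first $\ell$ blocks of $b$ signs has a positive sum. At stage $n+1$ the signs are forgotten, and unmarked episodes enter a sink with zero reward.

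At $\vartheta=0$, an episode is marked with probability $P=2^{-\ell}$. Let $T$ be a sum of $b$ fair signs. Hölder's inequality gives $\mathbb E|T|\ge(\mathbb ET^2)^{3/2}/(\mathbb ET^4)^{1/2}\ge\sqrt{b/3}$. Under $\pi_\vartheta$ the signs are independent with mean $G\vartheta/4$, so the marking probability has derivative
$$\dot P=\tfrac G4\,\ell P\,\mathbb E|T|\ge\tfrac G{12}P\sqrt{\ell n}. \tag{9}$$

**Part (a).** Use actions $\{-1,1,2\}$ and features $e_s\otimes(1,a)$, where $e_s$ is the indicator vector of $s$. All transition probabilities will be affine in $a$, so the MDP is linear. Take $\ell=1$ and $R=\kappa_0/15\ge2$.

At stage $n+1$, a marked episode passes a gate with probability $(1+a)/3$ and otherwise enters the sink. There the target plays $2$, while the behavior policy plays $1$ with probability $1/R$ and $-1$ otherwise. A passing episode receives a spin $\sigma=1$. In each of the next $n$ stages, the spin moves to $\sigma'\in\{\pm1\}$ with mean $(1-\epsilon)a\sigma/2$, and the target plays $2$ at the spin states. The spin is then frozen and pays $(1+\sigma)/2$ in each of the last $n$ stages.

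The feature covariances are block diagonal in the state. So $\kappa$ is the largest product of a state-probability ratio and the corresponding ratio for the action features.

- At the gate, these factors are $1$ and $\frac94R+\frac1{4(1-1/R)}\le3R$.
- At spin states, they are at most $3R$ and $5$.
- Elsewhere, both are at most $1$.

Thus $\kappa\le15R=\kappa_0$.

The gradient is $\dot Pn(1+(1-\epsilon)^n)/2$. Compare $\epsilon=0$ with $\epsilon=\sqrt{R/(Kn)}\le1/n$. A logged episode contains $n/(3R)$ spin transitions on average, each contributing divergence at most $\epsilon^2/3$. The total divergence is at most $1/9$. The gradient gap is at least $\dot Pn^2\epsilon/4$, and by (9) its square is $\gtrsim G^2n^4R/K$.

**Part (b).** Use actions $\{\pm1\}$ and tabular features, with
$$\ell=\min\big\{n,\max\{1,\lfloor\log_2(W/(Cn))\rfloor\}\big\},\qquad R=\min\{W,Cn/P\}\ge4 .$$
A marked episode is assigned a uniform test time in $\{n+1,\dots,2n\}$, which its state records. At the test, the behavior policy plays $1$ with probability $1/(2R)$. Action $1$ leads to a good absorbing state with probability $\frac12+\epsilon$, and action $-1$ does so with probability $\frac12$. Otherwise the episode enters a bad absorbing state. The good state pays $1$ in each of the last $n$ stages, and all other rewards are zero.

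For $\epsilon\in[0,1/4]$, the density ratio is $R$ at the test with action $1$, and at most $5/4$ elsewhere. That pair has target probability $P/(2n)$ at each test stage. Hence $C_\infty\le W$ and $C_2\le5/4+RP/(2n)\le C$.

The gradient is $\dot Pn(1+\epsilon)/2$. Compare $\epsilon=0$ with $\epsilon=\sqrt{R/(16PK)}$, which is at most $1/4$ because $R/P\le W^2\le K$. The divergence is at most $K\cdot\frac P{2R}\cdot4\epsilon^2=1/8$. By (9), the squared gap is $\gtrsim G^2n^3\ell PR/K$.

If $W<2Cn$, then $\ell PR=W/2$ and $\Psi(C,W)\le WH^3$. Otherwise $PR=Cn$ and $\ell\gtrsim\min\{H,\log(1+W/(CH))\}$. In both cases $n^3\ell PR\gtrsim\Psi(C,W)$.

**Part (c).** Take the MDP of (a) with $\epsilon=0$. Let the behavior policy be uniform on $\{-1,1,2\}$ at the gate and during the $n$ spin transitions. It passes the gate with probability $5/9$, and its spin has nonnegative mean. So $C_\infty\le\frac95\cdot2\cdot3<11$.

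At each of the $n$ spin stages, $\dot V_{h+1}=0$, and $V_{h+1}=n(1+\sigma)/2$ on spin states. Let $\bar P_h\le1$ be the behavior probability of spin $1$. Solving for the weight gives $\dot w_h(1,a)=(\dot P/\bar P_h)(3+6a)/7$. The pair $(\sigma,a)=(1,1)$ has probability $\bar P_h/3$, and the conditional variance of $V_{h+1}$ there is $3n^2/16$. Therefore $\mathbb E\psi_h^2\ge\dot P^2n^2/16$. Summing and using (9) gives $\Lambda\gtrsim G^2n^4$. ∎

### B.5 Proof of Theorem 6.5

The coordinates of $z_h$ span a dense subspace of $L_2(\bar\mu_h)$, so those of $z_h^\perp$ span a dense subspace of $\mathcal F^\perp$. Bounded scores make $\vartheta\mapsto\phi(\cdot,\pi_{h+1})$ continuous in the supremum norm. Hence the coordinates of $u_h$ span a uniformly dense subspace of $\mathcal G_h$. The variables $\langle\beta,\zeta_h\rangle$ are therefore dense in $\mathcal N_h$, which gives $\Lambda^\eta\downarrow\Lambda^\star$.

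Let $\psi_h^\star$ be the component of $\psi_h$ orthogonal to $\mathcal N_h$. It has conditional mean zero given $x_h$. As $\eta\to0$,
$$\mathbb E(e_h-\psi_h^\star)^2=\mathbb Ee_h^2-\mathbb E(\psi_h^\star)^2\to0.$$
So $\sqrt KE_1=\sqrt K\,\widehat{\mathbb E}\sum_h\psi_h^\star+o_P(1)$. The bounds in B.1, with $\delta$ fixed and arbitrary, show that $E_2$, $E_3$ and $E_4$ are $o_P(K^{-1/2})$. The central limit theorem and the Cramér–Wold device complete the proof. ∎

### B.6 Proof of Theorem 6.6

Assume $t^\top\Lambda^\star t>0$, since otherwise there is nothing to prove. The function $\psi_h^\star(x,s')p_h(s'|x)$ lies in $L_2(\bar\mu_h\otimes q_h)$. It is orthogonal to $L_2(\bar\mu_h)\otimes1$ because $\psi_h^\star$ is conditionally centered. It is orthogonal to $\mathcal F^\perp\otimes\mathcal G_h$ because, in addition, $\psi_h^\star\perp\mathcal N_h$. It therefore belongs to
$$(\mathcal F\otimes1^\perp)\oplus(\mathcal F^\perp\otimes\mathcal G_h^\perp).$$

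By the interior condition, it is an $L_2$ limit of finite sums $\Delta_h$ of bounded products $y(x)\varphi(s')$ of two kinds:

- $y\in\mathcal F$ and $\int\varphi\,dq_h=0$;
- $y$ is arbitrary and $\varphi\perp\mathcal G_h$.

For every $u\in\mathcal G_h$, the function $x\mapsto\int\Delta_h(x,\cdot)u\,dq_h$ lies in $\mathcal F$. It vanishes for $u=1\in\mathcal G_h$. Thus $p_h+\epsilon\Delta_h$ is a transition density satisfying Assumption 4.1 for small $|\epsilon|$.

Put $\gamma_h=\Delta_h/p_h$. These functions are bounded and conditionally centered, and they can be taken arbitrarily close to $\psi_h^\star$ in $L_2$. The likelihood ratio of an episode is $\prod_h(1+\epsilon\gamma_h)$. So the model is smooth, with Fisher information $\sum_h\mathbb E\gamma_h^2$ at zero.

Since $V_{h+1}\in\mathcal G_h$, and $\mathbb E^\pi f(x_h)=\mathbb E[w_hf]$ for $f\in\mathcal F$, we have for every $\vartheta$
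$$\partial_\epsilon v^\epsilon\big|_{\epsilon=0}=\sum_h\mathbb E^\pi\Big[\int\Delta_h(x_h,\cdot)V_{h+1}\,dq_h\Big]=\sum_h\mathbb E[\gamma_hw_hD_hV_{h+1}].$$
The value is a polynomial in $\epsilon$ with coefficients differentiable in $\vartheta$. Hence $\partial_\epsilon\partial_tv^\epsilon|_{\epsilon=0}=\sum_h\mathbb E[\gamma_h\psi_h]$, and the information bound of this path is
$$\frac{(\sum_h\mathbb E[\gamma_h\psi_h])^2}{\sum_h\mathbb E\gamma_h^2}.$$
In a smooth one-parameter model, this ratio is a lower bound on $K$ times the variance of an unbiased estimator, by the Cramér–Rao inequality. It is also a lower bound on the local asymptotic minimax squared risk [17, Theorem 8.11]. As $\gamma_h\to\psi_h^\star$, it tends to $\sum_h\mathbb E(\psi_h^\star)^2=t^\top\Lambda^\star t$. ∎

## C Remaining Proof

### C.1 Proof of Proposition 6.7

Let states $s=(\sigma,\sigma')$ and actions $a=(\alpha,\alpha')$ range over $\{\pm1\}^2$, and let $\xi$ be uniform. Take
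$$\phi=(1,\sigma,\sigma',\alpha),\qquad \pi_\vartheta(a|s)=\frac{1+\vartheta\alpha}4,\qquad p_1(s_2|x_1)=\frac{1+b\,\alpha_1'\sigma_2\sigma_2'}4 .$$
Here $|\vartheta|<1/2$, $\theta=0$, and the behavior policy is $\pi_0$. The rewards are $r_1=0$ and $r_2=(1+\sigma)/2$.

Then $\mathcal G_1=\operatorname{span}\{1,\sigma,\sigma'\}$ and $p_1\sigma=p_1\sigma'=0$, so Assumption 4.1 holds. Both feature covariances equal $I$, so $L=4$. The transition probabilities are positive, so the instance is interior.

We have $w_1=1+\vartheta\alpha$ and $D_1V_2=\sigma_2/2$, whose conditional variance is the constant $1/4$. Thus $\psi_1=\alpha_1\sigma_2/2$ and $\Lambda=1/4$. Now consider
$$T=\tfrac12\alpha_1(\sigma_2-b\,\alpha_1'\sigma_2').$$
Since $\alpha\alpha'\perp\mathcal F$, we have $\psi_1-T\in\mathcal N_1$. Since $\mathbb E[\alpha_1'\sigma_2\sigma_2']=b$, it follows that $\Lambda^\star\le\mathbb ET^2=(1-b^2)/4$.

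Under any Bellman-complete kernel, the gradient equals $\mathbb E[\alpha_1\sigma_2]/2$. Also $\mathbb E[\alpha_1\alpha_1'\sigma_2']=0$, because $p_1\sigma'\in\mathcal F$. Hence $\widehat{\mathbb E}T$ is unbiased under every such kernel, and its variance on the given instance is $(1-b^2)/(4K)$. ∎
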